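\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ntr}{\underline{\mathrm{tr}}\,}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathsf{E}_\zeta}
\newcommand{\Ord}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\var}{\mathrm{var}}

\title{Structured matrices and cyclic cumulants without axioms:\\ The error term of the variational principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard and Hruza obtain the spectrum of subblocks of a structured random matrix from an extremization problem whose data are loop expectation values. Their theorem is an identity of formal series in $1/z$, at infinite size, for ensembles obeying four axioms. We prove a finite-size version for every random or deterministic matrix of norm at most $K$. The extremization problem has a distinguished solution, holomorphic in $|z|>3K$. When $|z|/K$ exceeds an absolute constant, its error is bounded by the fourth moment of the off-diagonal resolvent entries plus the variance of the diagonal ones. For deterministic hermitian matrices and positive $z$ in this range, the bound is two-sided. We deduce a criterion for hermitian ensembles with bounded moments whose powers have self-averaging diagonals: the principle gives the correct limiting moments if and only if these powers are delocalized in an $\ell^4$ sense. This contains the theorem of Bernard and Hruza, with their axioms in cumulant form. It also covers interacting band matrices, Gaussian Toeplitz matrices and off-diagonal subblocks.
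\end{abstract}

\tableofcontents

\section{Introduction and general statements}\label{sec1}

A moment of a large matrix $M$ is a sum over closed walks, and for many ensembles the walks that matter are made of simple loops attached to each other in a tree-like way. The spectrum is then determined by the loop expectation values $\E[M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ni_1}]$ at distinct indices. Bernard and Hruza \cite{BH} turned this into a method for structured matrices, whose loop expectation values depend on the positions of the indices. Their main theorem gives the logarithmic potential of any principal subblock as the extremum of an explicit functional. The method originates in their computation of the entanglement in the quantum symmetric simple exclusion process \cite{BHent}.

The theorem of \cite{BH} is an identity between formal power series in the limit $N\to\infty$. It assumes four axioms, refined in \cite{BHadd}: invariance under diagonal unitaries, the scaling $N^{1-n}$ of cyclic cumulants, their continuity, and a factorization property of disjoint loops. It leaves open whether the series converge, how large the error is at finite $N$, and for which matrices the conclusion is true.

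We address these three questions. Theorem~\ref{thm:main} assumes only a bound on the norm. It shows that the extremum exists outside an explicit disc and, outside a larger disc, it estimates the error with constants that do not depend on the size. Theorem~\ref{thm:iff} replaces the axioms by two conditions, delocalization and self-averaging. For hermitian matrices satisfying one of them, the other is necessary as well as sufficient.

The formal side of the subject is well developed. The extremization conditions are a form of the relation between the operator-valued Cauchy and R-transforms \cite{Speicher,Shl,NSS}. The issue is thus whether the free cumulants over the diagonal can be replaced by sums over simple loops. For rotation invariant ensembles this goes back to \cite{PP,Maillard,CDM}. The closest results we know are those of Wang, Zhong and Fan \cite{WZF} and of Gorini, Jones, Kunisky and Pesenti \cite{GJKP}. They give sufficient conditions for the limits of graph polynomials to be determined by cactus graphs, and \cite{GJKP} includes block-structured and deterministic delocalized matrices. So the idea that delocalization is sufficient at the level of moments is not ours. These results take the limit for each fixed graph. What we add is an estimate of the whole series at finite $N$, the leading term of the error, and the converse. Freeness over the diagonal for sums of permutation invariant matrices, and its rate, are studied in \cite{ACDGM,Imbert}. Variational formulas for the logarithmic potential of free convolutions and of block Wishart matrices appear in \cite{CBG,MS}.

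Our proof starts from an exact formula for the error. Simple loops are generated by a log-determinant with nilpotent weights, see for instance \cite{Sinclair}. We replace these weights by bounded random variables distributed according to a Riesz product, a classical tool of harmonic analysis. The error then becomes the averaged log-determinant of a matrix with independent centred diagonal disorder. This is the setting of the coherent potential approximation, whose first correction is known in perturbation theory to be of fourth order \cite{VKE}. We prove a corresponding bound for the full sum.

The remainder of this section contains the statements, and Section~\ref{sec2} their proofs. Section~\ref{sec3} treats examples, including one where the principle fails. The standard results that we use are stated in Appendix~\ref{app}.

Let us fix the notation. Our matrices have size $N\times N$, and their entries are complex $d\times d$ matrices. The setting of \cite{BH} is $d=1$, which the reader may keep in mind. ``Diagonal'' means block diagonal. We write $\Tr$ for the full trace, $\ntr=\Tr/(Nd)$, $\|\cdot\|$ for the operator norm, $|Y|=(Y^\dag Y)^{1/2}$ and $\|Y\|_p^p=\Tr|Y|^p$. The matrix $M$ is random with finite moments, or deterministic. It is hermitian only when we say so. The letters $c,C$ denote positive absolute constants, whose value may change.

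\subsection{Loops and the local R-transform}

For a deterministic diagonal matrix $a$, define
\begin{align}
F_0[a]&:=\frac1{Nd}\sum_{n\ge1}\frac1n\sum_{i_1,\dots,i_n\text{ distinct}}\E\,\Tr\big(a_{i_1}M_{i_1i_2}a_{i_2}\cdots a_{i_n}M_{i_ni_1}\big),\label{eq:F0}\\
R_0[a]_i&:=\sum_{n\ge1}\ \sum_{\substack{i_2,\dots,i_n\\ i,i_2,\dots,i_n\text{ distinct}}}\E\big[M_{ii_2}a_{i_2}\cdots a_{i_n}M_{i_ni}\big],\label{eq:R0}
\end{align}
where the term $n=1$ of \eqref{eq:R0} is $\E M_{ii}$. Both are polynomials in $a$, and the diagonal matrix $R_0$ is the gradient of $F_0$, that is $dF_0=\ntr(R_0[a]\,da)$. For $d=1$, eq.~\eqref{eq:F0} is the Riemann sum for the functional $\sum_n\frac1n\int g_n(\vec x)\,a(x_1)\cdots a(x_n)\,d\vec x$ of \cite{BH}. There the local free cumulant $g_n$ is the limit of $N^{n-1}\E[M_{i_1i_2}\cdots M_{i_ni_1}]$ with $x_k=i_k/N$.

Let $\zeta$ be the diagonal matrix with scalar entries $\zeta_j=2e^{\mathrm i\vartheta_j}$. The angles $\vartheta_j$ are independent of each other and of $M$, with density $(1+\cos\vartheta)/2\pi$. We write $\Ez$ for the average over them.

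\begin{proposition}\label{prop:loops}
If $\|M\|\le K$ almost surely and $\|a\|<1/(2K)$, then
\begin{equation}\label{eq:riesz}
F_0[a]=-\E\,\Ez\,\ntr\log(1-\zeta aM),\qquad \|R_0[a]\|\le K .
\end{equation}
\end{proposition}

No bound on $R_0$ that is uniform in $N$ and $M$ holds on a larger ball, see Section~\ref{sec:fourier}.

\subsection{Spectrum of subblocks at finite size}

Let $h$ be a deterministic diagonal matrix with scalar entries $h_i\ge0$, and let $M_h=h^{1/2}Mh^{1/2}$. Indicator functions $h$ give the principal subblocks. We want to compute
\[
F[h](z):=\E\,\ntr\log(z-M_h)=\log z-\sum_{n\ge1}\frac{\phi_n}{nz^n},\qquad \phi_n=\E\,\ntr M_h^n .
\]
Here $\log(z-Y)$ means $\log z+\log(1-Y/z)$, with the last logarithm given by its power series. The functional of \cite{BH} is, for diagonal $a$ and $b$,
\begin{equation}\label{eq:action}
\ntr\big[\log(z-hb)+ab\big]-F_0[a],
\end{equation}
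and its extremization conditions are
\begin{equation}\label{eq:ab}
a=h(z-hb)^{-1},\qquad b=R_0[a].
\end{equation}
They have a unique solution $(a_z,b_z)$ in formal power series in $1/z$. We denote the value of \eqref{eq:action} at this solution by
\[
F^\var[h](z)=\log z-\sum_{n\ge1}\frac{\phi^\var_n}{nz^n}.
\]
Theorem 1 of \cite{BH} states that, under the axioms, $\phi_n$ and $\phi_n^\var$ have the same limit for each $n$.

Two quantities govern the difference between $F$ and $F^\var$. For a random matrix $Y$, set
\begin{equation}\label{eq:IV}
\cI(Y):=\frac1{Nd}\sum_{i\ne j}\E\|Y_{ij}\|_4^4,\qquad
\cV(Y):=\frac1{Nd}\sum_i\E\|Y_{ii}-\E Y_{ii}\|_2^2 .
\end{equation}
The first is an inverse participation ratio of the rows of $Y$, and the second is the mean variance of its diagonal. Let $G=z(z-M_h)^{-1}$, and let $\bar G$ be the diagonal matrix with entries $\E G_{ii}$. Our main result is the following.

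\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge6$ such that the following holds for all $N$, $d$, $M$ and $h$ with $\|M_h\|\le K$ almost surely.
\begin{enumerate}
\item[(a)] For $|z|>3K$, eqs.~\eqref{eq:ab} have exactly one solution with $\|(z-hb)^{-1}\|<1/(2K)$. In this domain the series $(a_z,b_z)$ converge to that solution, and the series $F^\var$ converges to the corresponding value of \eqref{eq:action}. If $M_h$ is hermitian and $z>3K$, then
\begin{equation}\label{eq:min}
F^\var[h](z)=\min_{0<\gamma<1/(2K)}\Big[\ntr(z\gamma-1-\log\gamma)-F_0[h\gamma]\Big],
\end{equation}
where $\gamma$ runs over hermitian diagonal matrices.
\item[(b)] For complex $z$ with $|z|\ge C_0K$,
\[
\big|F[h](z)-F^\var[h](z)\big|\le \cI(G)+\cV(G),\qquad
\ntr\big|z(z-hb_z)^{-1}-\bar G\big|^2\le \cI(G)+\cV(G).
\]
\item[(c)] If $M_h$ is hermitian and $z\ge C_0K$, then
\begin{equation}\label{eq:main}
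\Big|F[h](z)-F^\var[h](z)-\tfrac14\cI(G)+\tfrac12\cV(G)\Big|\le\frac{C_0K}{8z}\big(\cI(G)+\cV(G)\big).
\end{equation}
\end{enumerate}
\end{theorem}

For a deterministic hermitian matrix $\cV(G)=0$, and (c) gives
\begin{equation}\label{eq:twosided}
\tfrac18\,\cI(G)\le F[h](z)-F^\var[h](z)\le\tfrac38\,\cI(G),\qquad z\ge C_0K .
\end{equation}
The bound on $F-F^\var$ in (b) is thus of the right order for every such matrix. We have not computed $C_0$. The theorem concerns values of $z$ away from the spectrum. This suffices to determine limiting spectral measures, but it is not a local law.

\subsection{A criterion for the validity of the principle}

Consider now a sequence of ensembles indexed by $N\to\infty$, where $h$ and $d$ may depend on $N$. We drop the bound on the norm. We only ask that $M_h$ has \emph{bounded moments}, meaning that $\sup_N\E\,\ntr|M_h|^p<\infty$ for all $p\ge1$. Consider the three properties
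\begin{enumerate}
\item[(P)] validity of the principle: $\phi_n-\phi_n^\var\to0$ for every $n\ge1$;
\item[(D)] delocalization: $\cI(M_h^k)\to0$ for every $k\ge1$;
\item[(S)] self-averaging: $\cV(M_h^k)\to0$ for every $k\ge1$.
\end{enumerate}

\begin{theorem}\label{thm:iff}
Let $M_h$ have bounded moments. Then (D) and (S) together imply (P). If $M_h$ is hermitian, any two of the three properties imply the third. In particular, for deterministic hermitian matrices with bounded moments, (P) is equivalent to (D).
\end{theorem}

Property (P) alone implies neither (D) nor (S), see Section~\ref{sec:cancel}.

Theorem~\ref{thm:iff} has two direct consequences. First, suppose that (P) holds and that $\|M_h\|\le K$ for all $N$. Then $F-F^\var\to0$ uniformly on $|z|\ge3K+\epsilon$ for every $\epsilon>0$, by dominated convergence and the bound \eqref{eq:growth} below. Second, suppose that $M_h$ is hermitian and satisfies (D) and (S), and that the $\phi_n^\var$ converge to the moments of a measure $\sigma$ determined by its moments. Then the empirical spectral measure of $M_h$ converges weakly to $\sigma$ in probability, because $\mathrm{Var}(\ntr M_h^k)\le\cV(M_h^k)$.

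To compare with \cite{BH}, associate to the entries $M_{i_1j_1},\dots,M_{i_nj_n}$ the unoriented multigraph with edges $\{i_k,j_k\}$. Let $\beta$ be its number of independent cycles. A self-loop and a double edge count as simple cycles.

\begin{proposition}\label{prop:axioms}
Let $M$ be hermitian with scalar entries. Assume that the joint cumulant of $n$ entries is $\Ord(N^{1-n})$ if their graph is a simple cycle and $\Ord(N^{\beta-1-n})$ otherwise, uniformly in the indices. Fix $d$, and let $\omega_{ij}$ be deterministic, uniformly bounded $d\times d$ matrices. Then the matrix $B_{ij}=\omega_{ij}M_{ij}$ has bounded moments, and $\cI(B^k)+\cV(B^k)=\Ord(1/N)$ for every $k$.
\end{proposition}

The hypothesis follows from the axioms in the cumulant form of \cite{BHadd}, with their bounds read uniformly in the indices. Indeed, by local $U(1)$-invariance a cumulant vanishes unless its graph consists of $r\ge1$ disjoint closed walks. It is then $\Ord(N^{2-r-n})$ by axioms (ii) and (iv), and such a graph either is a simple cycle or has $\beta\ge2$. Taking $\omega_{ij}=(h_ih_j)^{1/2}$ gives (P) for every bounded $h$. The convergence to continuous functions $g_n$ is needed only to replace sums by integrals in \eqref{eq:ab}, which yields Theorem 1 of \cite{BH}.

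\section{Proofs}\label{sec2}

\subsection{Generating function of the loops}

We prove Proposition~\ref{prop:loops}. We have $\Ez\zeta_j=1$ and $\Ez\zeta_j^k=0$ for $k\ge2$. Therefore
\begin{equation}\label{eq:distinct}
\Ez[\zeta_{i_1}\cdots\zeta_{i_n}]=\begin{cases}1&\text{if $i_1,\dots,i_n$ are distinct,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Since $\|\zeta aM\|\le2K\|a\|<1$, expanding the logarithm gives the first formula in \eqref{eq:riesz}.

Fix $i$, and let $\xi$ be the matrix $\zeta a$ with its $i$-th entry replaced by zero. By \eqref{eq:distinct},
\[
R_0[a]_i=\E\,\Ez\big[M(1-\xi M)^{-1}\big]_{ii}.
\]
Take a vector $v$ supported on the site $i$, and put $x=(1-\xi M)^{-1}v$ and $y=Mx$. Then $x=v+\xi y$, and the two terms have disjoint supports. As $\|\xi\|\le1/K$,
\[
|y|^2\le K^2|x|^2\le K^2|v|^2+\sum_{j\ne i}|y_j|^2 .
\]
Hence $|y_i|\le K|v|$, which proves $\|R_0[a]\|\le K$. By continuity, this bound extends to $\|a\|\le1/(2K)$. \qed

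\subsection{Existence of the extremum}\label{sec:exist}

We prove Theorem~\ref{thm:main}(a). Set $A=M_h/z$ and $\eta=K/|z|$, so that $\|A\|\le\eta$ and $G=(1-A)^{-1}$. Let $F_0^A$ and $R_0^A$ be defined by \eqref{eq:F0} and \eqref{eq:R0} with $A$ in place of $M$. Then
\[
F_0^A[\alpha]=F_0[h\alpha/z],\qquad R_0^A[\alpha]=hR_0[h\alpha/z]/z .
\]
It follows that $\alpha=z(z-hb)^{-1}$ defines a bijection from the solutions of \eqref{eq:ab} to those of
\begin{equation}\label{eq:fixed}
\alpha=\big(1-R_0^A[\alpha]\big)^{-1}.
\end{equation}
Its inverse is given by $a=h\alpha/z$ and $b=R_0[a]$.

Let $\eta<1/3$. By Proposition~\ref{prop:loops}, $\|R_0^A[\alpha]\|\le\eta$ on the ball $\|\alpha\|<1/(2\eta)$. The right-hand side of \eqref{eq:fixed} therefore maps this ball holomorphically into the closed ball of radius $1/(1-\eta)$, and $1/(1-\eta)<3/2<1/(2\eta)$. By the Earle--Hamilton theorem it has a unique fixed point $\alpha_*$, which is the limit of the iterates starting from $1$. (This way of solving matrix equations is borrowed from \cite{HRS}.) Note that $\|\alpha_*-1\|\le2\eta$.

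The iterates are holomorphic functions of $1/z$ in the disc of radius $1/(3K)$, and are bounded by $3/2$. By Vitali's theorem the same holds for $\alpha_*$. Its Taylor series $\sum_n\alpha^{(n)}z^{-n}$ solves \eqref{eq:fixed}, so it is the formal solution. At this solution $\log(z-hb)=\log z-\log\alpha_*$ and $ab=\alpha_*-1$. Thus
\begin{equation}\label{eq:S}
F^\var=\log z+S(\alpha_*),\qquad S(\alpha):=\ntr(\alpha-1-\log\alpha)-F_0^A[\alpha].
\end{equation}
Since $dS=\ntr\big((1-\alpha^{-1}-R_0^A[\alpha])\,d\alpha\big)$, the critical points of $S$ are the solutions of \eqref{eq:fixed}.

By stationarity of \eqref{eq:action}, we have $\partial_zF^\var=\ntr(z-hb_z)^{-1}$. This holds for formal series too, without any bound on the norm, and it gives $\phi_n^\var=\ntr\alpha^{(n)}$. In particular $\phi^\var_n$ depends only on the law of $M_h$. When $\|M_h\|\le K$, Cauchy's estimate gives
\begin{equation}\label{eq:growth}
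|\phi_n^\var|\le\tfrac32(3K)^n .
\end{equation}

Finally let $M_h$ be hermitian and $z>3K$. For hermitian $\alpha$, reversing a loop conjugates its weight, so $S$ is real on the set $0<\alpha\le1/(2\eta)$. It tends to $+\infty$ when an eigenvalue of $\alpha$ tends to zero, so it has a minimizer on this set. Suppose that the minimizer satisfies $\alpha_iv=v/(2\eta)$ for some $i$ and some unit vector $v\in\mathbb C^d$. Moving $\alpha_i$ in the direction $-vv^\dag$ is allowed, and the derivative of $Nd\,S$ in this direction is at most $-(1-2\eta-\eta)<0$. This is impossible. The minimizer is therefore an interior critical point, hence equal to $\alpha_*$. Setting $\alpha=z\gamma$ gives \eqref{eq:min}. \qed

\subsection{The error term}

We prove parts (b) and (c) of Theorem~\ref{thm:main}. Let $t=1-\zeta$. Its entries are independent and satisfy
\[
|t_i|\le3,\qquad \Ez t_i=0,\qquad \Ez t_i^2=-1 .
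\]
For a deterministic matrix $X$ with $\|X\|<1/3$, define
\begin{align*}
\Phi(X)&:=-\Ez\,\Tr\log(1+tX),\\
\cE(X)&:=\sum_i\|X_{ii}\|_2^2+\sum_{i\ne j}\|X_{ij}\|_4^4,\\
\cQ(X)&:=\frac14\sum_{i\ne j}\Tr\big[(X_{ij}X_{ji})^2\big]-\frac12\sum_i\Tr\big[(X_{ii})^2\big].
\end{align*}
We first express the error through $\Phi$. We then show that $\Phi$ is of order at most $\cE$, with leading term $\cQ$.

\subsubsection{An exact formula}

The following identity holds whether or not $\alpha$ is a critical point.

\begin{lemma}\label{lem:exact}
If $\eta\le c$ and $\alpha$ is deterministic and diagonal with $\|\alpha-1\|\le6\eta$, then
\[
F[h](z)-\log z-S(\alpha)=\frac1{Nd}\,\E\,\Phi(\alpha^{-1}G-1).
\]
\end{lemma}

\begin{proof}
Let $X=\alpha^{-1}G-1$ and $A'=1-\alpha+\alpha A$. Since $\zeta$ commutes with $\alpha$ and $G^{-1}=1-A$,
\[
1+tX=\zeta+(1-\zeta)\alpha^{-1}G=\alpha^{-1}(1-\zeta A')\,G .
\]
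All three factors are within $C\eta$ of the identity, and $\Tr\log$ is additive on products near the identity. Hence
\[
-\ntr\log(1+tX)=\ntr\log\alpha-\ntr\log(1-\zeta A')+\ntr\log(1-A).
\]
By Proposition~\ref{prop:loops}, the average of $-\ntr\log(1-\zeta A')$ is $F_0^{A'}[1]$. The diagonal term $1-\alpha$ of $A'$ enters only the loops of length one, so $F_0^{A'}[1]=\ntr(1-\alpha)+F_0^A[\alpha]$. The claim now follows from the definition of $S$.
\end{proof}

\subsubsection{A dimension-free bound}

\begin{lemma}\label{lem:bound}
If $\|X\|\le c$, then $|\Phi(X)|\le C\,\cE(X)$.
\end{lemma}

\begin{proof}
Let $\rho=\|X\|\le1/100$ and $H=X(1+tX)^{-1}$. Then $\|H\|\le2\rho$ and $H=X-XtH$. We shall derive closed inequalities for
\[
u:=\sum_i\Ez\|H_{ii}\|_2^2,\qquad w:=\sum_{i,j}\Ez\|H_{ij}\|_4^4 .
\]
Suppose that $t'$ is obtained from $t$ by adding $\tau$ to $t_k$, with $|t_k'|\le3$, and let $H'$ be the corresponding matrix. The identity $H'-H=-H'(t'-t)H$ gives
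\begin{equation}\label{eq:update}
H'_{ij}-H_{ij}=-H_{ik}\theta_kH_{kj},\qquad \theta_k=\tau(1+\tau H_{kk})^{-1},\qquad\|\theta_k\|\le7 .
\end{equation}

\emph{The mean.} Use \eqref{eq:update} with $k=i$ and $t_i'=0$. Then $H'$ is independent of the centred variable $t_i$, so
\[
\Ez[t_iH_{ij}]=\Ez[t_iH_{ii}\theta_iH_{ij}].
\]
The $i$-th block row of $H$ has operator norm at most $2\rho$. We obtain
\begin{equation}\label{eq:mean}
|\Ez\Tr(tH)|\le Cu,\qquad \|\Ez[tH]\|_2^2\le C\rho^2u .
\end{equation}
Thus $Z:=\Ez H-X=-X\,\Ez[tH]$ satisfies $\|Z\|_2^2\le C\rho^4u$. Also $\|Z\|\le3\rho\le1$.

\emph{The diagonal entries.} From now on we use \eqref{eq:update} with $t_k'$ an independent copy of $t_k$, and $\Ez$ includes the average over these copies. The Efron--Stein and H\"older inequalities give
\[
\sum_i\Ez\|H_{ii}-\Ez H_{ii}\|_2^2\le C\sum_{i,k}\Ez\|H_{ik}\|_4^2\|H_{ki}\|_4^2\le Cw .
\]
Since $\Ez H_{ii}=X_{ii}+Z_{ii}$, it follows that
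\begin{equation}\label{eq:u}
u\le2\cE(X)+C\rho^4u+Cw .
\end{equation}

\emph{The fourth moments.} Fix $i,j$ and let $Y=H_{ij}-\Ez H_{ij}$. Let $Y^{(k)}$ be its value after resampling $t_k$, and set
\[
\Delta_k=Y^{(k)}-Y=-H_{ik}\theta_kH_{kj},\qquad
\Gamma_{ij}=\sum_k\Delta_k\Delta_k^\dag,\qquad \Gamma'_{ij}=\sum_k\Delta_k^\dag\Delta_k .
\]
We split the fourth moment as
\[
\Ez\|Y\|_4^4=\|\Ez Y^\dag Y\|_2^2+\Ez\|Y^\dag Y-\Ez Y^\dag Y\|_2^2 .
\]
Applying Efron--Stein to $Yv$ for each $v\in\mathbb C^d$ gives $0\le\Ez Y^\dag Y\le\frac12\Ez\Gamma'_{ij}$. So the first term is at most $\frac14\Ez\|\Gamma'_{ij}\|_2^2$.

Resampling $t_k$ changes $Y^\dag Y$ by $Y^\dag\Delta_k+\Delta_k^\dag Y^{(k)}$. The norms of these two matrices have the same law, because the pair $(Y,Y^{(k)})$ is exchangeable. By Efron--Stein, the second term is thus at most
\[
2\sum_k\Ez\|Y^\dag\Delta_k\|_2^2=2\,\Ez\Tr(YY^\dag\Gamma_{ij})\le\tfrac12\Ez\|Y\|_4^4+2\,\Ez\|\Gamma_{ij}\|_2^2 .
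\]
Together these bounds give $\Ez\|Y\|_4^4\le\frac12\Ez\|\Gamma'_{ij}\|_2^2+4\,\Ez\|\Gamma_{ij}\|_2^2$.

Now $\Gamma_{ij}=(HD^{(j)}H^\dag)_{ii}$, where $D^{(j)}$ is the diagonal matrix with entries $D^{(j)}_k=\theta_kH_{kj}(H_{kj})^\dag\theta_k^\dag$. This matrix does not depend on $i$. Consequently
\[
\sum_i\|\Gamma_{ij}\|_2^2\le\|H\|^4\,\|D^{(j)}\|_2^2\le C\rho^4\sum_k\|H_{kj}\|_4^4 .
\]
Exchanging rows and columns gives $\sum_j\|\Gamma'_{ij}\|_2^2\le C\rho^4\sum_k\|H_{ik}\|_4^4$ in the same way. Hence
\[
\sum_{i,j}\Ez\|H_{ij}-\Ez H_{ij}\|_4^4\le C\rho^4w .
\]
Write $H=X+Z+(H-\Ez H)$. Using $\|X_{ii}\|_4^4\le\|X_{ii}\|_2^2$ and $\|Z_{ij}\|_4^4\le\|Z_{ij}\|_2^2$, we get
\begin{equation}\label{eq:w}
w\le27\,\cE(X)+C\rho^4(u+w).
\end{equation}

\emph{Conclusion.} Inserting \eqref{eq:w} into \eqref{eq:u} gives $u+w\le C\cE(X)+C\rho^4(u+w)$. Thus $u\le C\cE(X)$ if $\rho\le c$. Let $H_s$ be the matrix $H$ associated with $sX$, for $0<s\le1$. Then
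\[
\Phi(X)=-\int_0^1\Ez\Tr(tH_s)\,\frac{ds}s .
\]
By \eqref{eq:mean}, $|\Ez\Tr(tH_s)|\le C\cE(sX)\le Cs^2\cE(X)$, and the lemma follows.
\end{proof}

\subsubsection{The leading term}

\begin{lemma}\label{lem:lead}
If $\|X\|\le c$, then $|\Phi(X)-\cQ(X)|\le C\|X\|\,\cE(X)$.
\end{lemma}

\begin{proof}
We may assume $X\neq0$. Split $X=D+O$ into its diagonal and off-diagonal parts, so that $\|D\|\le\|X\|$ and $\|O\|\le2\|X\|$. Let $c_1$ be the threshold in Lemma~\ref{lem:bound}, and set $r^2=c_1/(3\|X\|)$. We take $\|X\|$ so small that $r\ge2$.

The function $f(q)=\Phi(q^2D+qO)=\sum_nf_nq^n$ is holomorphic for $|q|\le r$. Since $\cE(q^2D+qO)=|q|^4\cE(X)$, Lemma~\ref{lem:bound} and Cauchy's estimate give $|f_n|\le Cr^{4-n}\cE(X)$. Therefore
\[
\sum_{n\ge6}|f_n|\le C\|X\|\,\cE(X).
\]
It remains to find the terms of order at most five in $q$. We use the expansion
\[
\Phi(X)=\sum_{n\ge1}\frac{(-1)^n}n\sum_{i_1,\dots,i_n}\Ez[t_{i_1}\cdots t_{i_n}]\,\Tr(X_{i_1i_2}\cdots X_{i_ni_1}).
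\]
A closed walk contributes only if each of its sites occurs at least twice among $i_1,\dots,i_n$. If it has $m$ diagonal and $l$ off-diagonal steps, its order in $q$ is $2m+l$. Suppose that $2m+l\le5$.

If $l=0$, then $m=2$. These walks give $-\frac12\sum_i\Tr[(X_{ii})^2]$.

If $l>0$, the walk has at least two sites and length at most five. So it has exactly two sites, $l$ is even and $m+l\ge4$. This forces $m=0$ and $l=4$. These walks give $\frac14\sum_{i\ne j}\Tr[(X_{ij}X_{ji})^2]$.

Hence $\sum_{n\le5}f_n=\cQ(X)$, while $f(1)=\Phi(X)$.
\end{proof}

\subsubsection{Passing to the extremum}

Write $\cI=\cI(G)$ and $\cV=\cV(G)$, and let $Q=\E\,\cQ(G-\bar G)/(Nd)$. H\"older's inequality gives $|Q|\le\frac14\cI+\frac12\cV$. If $G$ is hermitian, then $Q=\frac14\cI-\frac12\cV$.

Let $\eta\le c$, $\|\alpha-1\|\le6\eta$ and $X=\alpha^{-1}(G-\alpha)$. Both $\|X\|$ and $\|\alpha^{-1}-1\|$ are at most $C\eta$. By H\"older's inequality again,
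\[
\cE(X)\le C\,\cE(G-\alpha),\qquad|\cQ(X)-\cQ(G-\alpha)|\le C\eta\,\cE(G-\alpha).
\]
The diagonal of $G-\bar G$ is centred, so
\[
\frac{\E\,\cE(G-\alpha)}{Nd}=\cI+\cV+\ntr|\alpha-\bar G|^2,\qquad
\frac{\E\,\cQ(G-\alpha)}{Nd}=Q-\tfrac12\ntr(\alpha-\bar G)^2 .
\]
Lemmas~\ref{lem:exact} and \ref{lem:lead} now yield
\begin{equation}\label{eq:offshell}
\begin{gathered}
F[h](z)-\log z-S(\alpha)=Q-\tfrac12\ntr(\alpha-\bar G)^2+e(\alpha),\\
|e(\alpha)|\le C\eta\big(\cI+\cV+\ntr|\alpha-\bar G|^2\big).
\end{gathered}
\end{equation}
The function $e$ is holomorphic in $\alpha$, since all the other terms are.

Let $\delta=\alpha_*-\bar G$, so that $\|\delta\|\le4\eta$. Apply \eqref{eq:offshell} to $\alpha=\alpha_*+s\delta^\dag$ with complex $|s|\le1$, and differentiate at $s=0$. The derivative of the left-hand side vanishes, because $\alpha_*$ is critical. The derivative of the quadratic term is $-\ntr|\delta|^2$. Bounding the derivative of $e$ by Cauchy's estimate, we find
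\[
\ntr|\delta|^2\le C\eta\big(\cI+\cV+4\,\ntr|\delta|^2\big).
\]
For small $\eta$ this implies $\ntr|\delta|^2\le C\eta(\cI+\cV)$. Evaluating \eqref{eq:offshell} at $\alpha_*$ and using \eqref{eq:S}, we conclude that
\[
\big|F[h](z)-F^\var[h](z)-Q\big|\le C\eta\,(\cI+\cV).
\]
Parts (b) and (c) follow by taking $C_0$ large enough. \qed

\subsection{The criterion}

We prove Theorem~\ref{thm:iff} by truncation. Let $B=M_h$, $|Y|_p=(\E\,\ntr|Y|^p)^{1/p}$ and $\varepsilon_n(B)=\phi_n-\phi_n^\var$. In this subsection, implied constants may depend on the fixed integers $n,k,m,p$ and on the moment bounds, but not on $N$ or $K$.

\paragraph{Continuity of the coefficients.}
Let $\Pi$ take the diagonal part of a matrix and average it over $M$ and $\zeta$. It is a contraction for each norm $|\cdot|_p$, where the average over $\zeta$ is included in the norm. By \eqref{eq:distinct}, eq.~\eqref{eq:fixed} reads
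\[
\alpha=1+\sum_{m\ge1}z^{-m}\,\Pi\big[(\zeta B\alpha)^m\big].
\]
By induction, $\alpha^{(n)}$ is a sum of expressions built from $n$ factors $\zeta B$ by products and applications of $\Pi$. The number of these expressions depends only on $n$. Replacing the factors one at a time and using H\"older's inequality, we get, for two random matrices on the same probability space,
\begin{equation}\label{eq:lip}
|\varepsilon_n(B)-\varepsilon_n(B')|=\Ord\big(|B-B'|_n\,(|B|_n+|B'|_n)^{n-1}\big).
\end{equation}
Taking $B'=0$ shows that $\varepsilon_n(B)=\Ord(1)$.

\paragraph{Truncation.}
For $K\ge C_0$ let $B_K=B\,1_{|B|\le K}$, which is hermitian if $B$ is. Since the moments are bounded, $|B-B_K|_p=\Ord(K^{-m})$ for all $p$ and $m$. Choose $z=K^2$, so that Theorem~\ref{thm:main} applies to $B_K$ with $h=1$. Let $G_K$ and $\Delta_K$ be the corresponding values of $G$ and $F-F^\var$. We claim that for every $m$,
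\begin{equation}\label{eq:expansions}
\Big|G_K-\sum_{k=0}^m\frac{B^k}{z^k}\Big|_4=\Ord(z^{-m-1}),\qquad
\Delta_K+\sum_{n=1}^m\frac{\varepsilon_n(B)}{nz^n}=\Ord(z^{-m-1}).
\end{equation}
For the first estimate, write $G_K=\sum_{k\le m}B_K^kz^{-k}+z^{-m-1}B_K^{m+1}G_K$. Then use $\|G_K\|\le2$ and H\"older's inequality. For the second, start from $\Delta_K=-\sum_n\varepsilon_n(B_K)/(nz^n)$. By \eqref{eq:growth}, the terms with $n\ge2m+2$ contribute at most $3\sum_{n\ge2m+2}(3/K)^n=\Ord(z^{-m-1})$. In the remaining terms, \eqref{eq:lip} allows us to replace $\varepsilon_n(B_K)$ by the bounded quantity $\varepsilon_n(B)$.

\paragraph{Comparison of the three properties.}
Call a quantity $x(N,K)$ \emph{negligible} if $\limsup_N|x(N,K)|=\Ord(K^{-m})$ as $K\to\infty$, for every $m$.

The maps $\cI^{1/4}$ and $\cV^{1/2}$ are seminorms that vanish on the identity. Both are bounded by $|\cdot|_4$. For $\cV$ this is clear, and for $\cI$ it follows from $\sum_j\|Y_{ij}\|_4^4\le\|(YY^\dag)_{ii}\|_2^2$.

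If (D) holds, then $\cI(G_K)$ is negligible by \eqref{eq:expansions}. Conversely, suppose that $\cI(G_K)$ is negligible and that $\cI(B^k)\to0$ for all $k<m$. Then \eqref{eq:expansions} gives
\[
\limsup_N\cI(B^m)^{1/4}\le z^m\limsup_N\cI(G_K)^{1/4}+\Ord(1/z),
\]
and the right-hand side tends to zero as $K\to\infty$. By induction on $m$, (D) holds. The same argument shows that (S) holds if and only if $\cV(G_K)$ is negligible, and that (P) holds if and only if $\Delta_K$ is negligible.

Theorem~\ref{thm:main}(b) now shows that (D) and (S) imply (P). In the hermitian case, \eqref{eq:main} also gives
\[
\cI(G_K)\le8|\Delta_K|+5\,\cV(G_K),\qquad \cV(G_K)\le\tfrac83|\Delta_K|+\cI(G_K),
\]
which are the two other implications. \qed

\subsection{Ensembles with bounds on the cumulants}

We prove Proposition~\ref{prop:axioms}. Expand $\E\,\Tr(B^\dag B)^k$, $Nd\,\cI(B^k)$ and $Nd\,\cV(B^k)$ in the entries of $M$. The coefficients are bounded. The first quantity is a sum of expectations over one closed walk. The second is a sum of expectations over four walks joining two sites $i\ne j$. The third is a sum of covariances between two closed walks through a common site.

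Group the terms according to which indices coincide. Each pattern is a connected multigraph with $n$ edges and $v$ vertices, and it has at most $N^v$ labellings. Expand each term in cumulants, as a sum over partitions $\pi$ of the edges.

Call a set of edges \emph{even} if it has even degree at every vertex. The even sets form the cycle space over $\mathbb Z/2\mathbb Z$, of dimension $n-v+1$. The parts of $\pi$ are disjoint, so their cycle spaces are in direct sum, and $\sum_{p\in\pi}\beta(p)\le n-v+1$. If $s$ parts are not simple cycles, the contribution of $\pi$ is
\[
\Ord\big(N^{\,v-n+\sum_p\beta(p)-s}\big).
\]
This is always $\Ord(N)$, so the moments are bounded. It is $\Ord(1)$ unless the parts are simple cycles forming a basis of the cycle space. In that exceptional case every even set is a union of parts. We check that this case does not occur for $\cV$ and $\cI$.

In a covariance, only partitions with a part meeting both walks appear. But each closed walk is even, so in the exceptional case it is a union of parts. This is a contradiction.

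For four walks $w_1,\dots,w_4$ joining $i\ne j$, the sets $w_1\cup w_2$ and $w_1\cup w_3$ are even. In the exceptional case their intersection $w_1$ is a union of parts, hence even. But $w_1$ has odd degree at $i$. \qed

\section{Applications}\label{sec3}

Unless stated otherwise, $d=1$ in this section.

\subsection{Band matrices with a convex interaction}

Consider complex hermitian matrices with $M_{ij}=0$ for $|i-j|>W$ and $\|M\|\le K$. Give them the density proportional to $e^{-W\,\Tr V(M)}$, where $V''\ge1$. In general the entries are dependent. For a band of width $W=o(N)$, the scaling $\E|M_{ij}|^2=\Ord(1/N)$ of \cite{BH} would force the off-diagonal part to vanish in the limit. Theorem~\ref{thm:main} needs no relation between $W$ and $N$.

\begin{proposition}
For this ensemble, if $0\le h\le1$ and $|z|\ge C_0K$, then
\[
\big|F[h](z)-F^\var[h](z)\big|\le\frac{272}{W|z|^2}.
\]
\end{proposition}

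\begin{proof}
The function $\Tr V(M)-\frac12\|M\|_2^2$ is convex, and so is the support. The Brascamp--Lieb inequality thus gives $\mathrm{Var}f\le W^{-1}\E|\nabla f|^2$. From $dG=z^{-1}Gh^{1/2}\,dM\,h^{1/2}G$ and $\|G\|\le2$ we get $|\nabla G_{ij}|^2\le16/|z|^2$. Hence $\cV(G)\le16/(W|z|^2)$.

The law is invariant under conjugation by diagonal unitaries, so $\E[(G_{ij})^2]=0$ for $i\ne j$. Therefore
\[
\E|G_{ij}|^4=\mathrm{Var}\big[(G_{ij})^2\big]\le\frac{64}{W|z|^2}\,\E|G_{ij}|^2 .
\]
As $\sum_j|G_{ij}|^2\le4$, we have $\cI(G)\le256/(W|z|^2)$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{Toeplitz matrices}

Let $M_{ij}=x_{|i-j|}/\sqrt N$, where the $x_k$ are independent standard real Gaussians \cite{BDJ}. This ensemble is not $U(1)$-invariant. It also violates the scaling axiom: a loop of four distinct indices with $i_1+i_3=i_2+i_4$ has expectation $N^{-2}$, rather than $\Ord(N^{-3})$. Nevertheless (P) holds for every bounded $h$.

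To see this, expand over walks as in the proof of Proposition~\ref{prop:axioms}, and use Wick's formula. It pairs the $n$ steps, and paired steps are equal up to sign. Once the starting point, the pairing and the signs are fixed, there remain $n/2$ integer variables in $(-N,N)$, with weight $\Ord(N^{-n/2})$. So the moments are bounded, and any non-trivial linear relation between the variables costs a factor $1/N$.

In $\cV(M_h^k)$, some pair connects the two closed walks. The condition that the first walk closes is then a non-trivial relation. In $\cI(M_h^k)$, the four total displacements are equal and non-zero. They are linear forms in the variables, and each variable occurs in at most two of them. If the four forms were identical they would all vanish, so again there is a non-trivial relation. Both quantities are thus $\Ord(1/N)$, and Theorem~\ref{thm:iff} applies.

\subsection{Off-diagonal subblocks}

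The matrices $M_h$ with scalar entries describe only principal subblocks. Let $M$ be as in Proposition~\ref{prop:axioms}, let $I,J$ be arbitrary sets of indices, and take $d=2$ with
\[
B_{ij}=\begin{pmatrix}0&1_{i\in I}1_{j\in J}\\1_{i\in J}1_{j\in I}&0\end{pmatrix}M_{ij}.
\]
The matrix $B$ is hermitian. Its non-zero eigenvalues are plus and minus the non-zero singular values of the rectangular subblock $(M_{ij})_{i\in I,j\in J}$. By Proposition~\ref{prop:axioms} and Theorem~\ref{thm:iff}, their moments are given asymptotically by the extremum of \eqref{eq:action} for $B$, with $2\times2$ matrices $a_i,b_i$. The only input is again the family of loop expectation values of $M$.

\subsection{Free cumulants of deterministic matrices}

For rotation invariant matrices, the normalized loop sums
\[
\ell_n:=\frac1N\sum_{i_1,\dots,i_n\text{ distinct}}M_{i_1i_2}\cdots M_{i_ni_1}
\]
approximate the free cumulants $\kappa_n$ of the spectral measure \cite{Maillard,CDM}. Among the matrices whose powers have an asymptotically constant diagonal, we can say exactly when this happens.

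\begin{proposition}\label{prop:free}
Let $M$ be deterministic and hermitian with bounded moments. Assume that $\frac1N\sum_i|(M^k)_{ii}-\ntr M^k|^2\to0$ for all $k$. Then $\ell_n-\kappa_n\to0$ for all $n$ if and only if $\cI(M^k)\to0$ for all $k$.
\end{proposition}

\begin{proof}
Conjugate $M$ by a uniform random permutation and take $h=1$. This does not change $\cI(M^k)$, and the assumption becomes (S). For scalar $s$ we now have $R_0[s]=\sum_n\ell_ns^{n-1}$. The formal solution of \eqref{eq:ab} is therefore scalar, and satisfies $z=1/a_z+R_0[a_z]$. This says that the $\phi_n^\var$ are the moments associated with the free cumulants $\ell_n$. Moments and free cumulants are polynomials in each other, and here they are bounded in $N$. So (P) is equivalent to $\ell_n-\kappa_n\to0$ for all $n$, and Theorem~\ref{thm:iff} gives the result.
\end{proof}

\subsection{The Fourier matrix}\label{sec:fourier}

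Let $N=2L$ with $L\ge4$ even, and let
\[
M=\begin{pmatrix}0&U\\U^\dag&0\end{pmatrix},\qquad U_{jk}=L^{-1/2}e^{2\pi\mathrm ijk/L}.
\]

\paragraph{The whole matrix.}
Since $M^2=1$, we have $G=(z^2+zM)/(z^2-1)$ for $h=1$. For real $z$ this gives $\cI(G)=\frac2Nz^4(z^2-1)^{-4}$. By \eqref{eq:twosided}, the principle holds with an error of order exactly $1/N$ at each $z\ge C_0$.

By Proposition~\ref{prop:free}, the coefficients of $\ntr R_0[s]$ converge to those of $(\sqrt{1+4s^2}-1)/(2s)$, the R-transform of $\frac12(\delta_1+\delta_{-1})$. This series has radius of convergence $1/2$, while $\|M\|=1$. By Cauchy's estimate, $R_0$ cannot be bounded uniformly in $N$ on a ball of larger radius. The radius in Proposition~\ref{prop:loops} is thus optimal.

\paragraph{A subblock for which the principle fails.}
Let $h$ be the indicator function of the first $3N/4$ indices. The upper left block of $M_h^2$ is $UPU^\dag$, where $P$ projects on the first $L/2$ coordinates. With indices taken modulo $L$,
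\[
\big|(UPU^\dag)_{j,j\pm1}\big|=\frac1{L\sin(\pi/L)}\ge\frac1\pi .
\]
Hence $\cI(M_h^2)\ge\pi^{-4}$, and (P) fails by Theorem~\ref{thm:iff}. Conjugating $M$ by independent uniform phases changes neither $F$ nor $F_0$. So local $U(1)$-invariance, a bounded norm and entries of size $\Ord(N^{-1/2})$ are together not enough for (P).

\subsection{Cancellation of the two error terms}\label{sec:cancel}

The two terms in \eqref{eq:main} have opposite signs, and the error can vanish although neither is small. Let $M$ be a direct sum of independent blocks $\left(\begin{smallmatrix}0&m\\m&0\end{smallmatrix}\right)$, where $m$ has the standard semicircle law. On one block, \eqref{eq:fixed} reads
\[
\alpha_1=(1-y\alpha_2)^{-1},\qquad\alpha_2=(1-y\alpha_1)^{-1},\qquad y=h_1h_2/z^2 .
\]
So $\alpha_1=\alpha_2$ is the generating function of the Catalan numbers. This equals $\sum_k\E[m^{2k}]y^k=\E G_{11}=\E G_{22}$. Thus $F=F^\var$ for every $h$. Yet $\cI(M)=2$ and $\cV(M^2)=1$. In Theorem~\ref{thm:iff}, one of (D) and (S) must therefore be assumed in order to deduce the other from (P).

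\appendix
\section{Standard results used in the proofs}\label{app}

\begin{itemize}
\item \emph{Earle--Hamilton theorem} \cite{EH}. A holomorphic map from an open ball of a complex Banach space into a concentric ball of strictly smaller radius has a unique fixed point. Its iterates converge to this point from any initial value.

\item \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. Let $f$ be a square integrable function of independent variables, and let $f^{(k)}$ be its value after resampling the $k$-th one. Then $\E|f-\E f|^2\le\frac12\sum_k\E|f^{(k)}-f|^2$. Summing over coordinates extends this to functions with values in a finite-dimensional Hilbert space.

\item \emph{Brascamp--Lieb inequality} \cite{BL}. Let a probability measure have density $e^{-\varphi}$ on a convex body of a Euclidean space, with $\varphi(x)-\frac W2|x|^2$ convex. Then $\mathrm{Var}f\le W^{-1}\E|\nabla f|^2$ for smooth real or complex $f$.

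\item \emph{Trace inequalities.} The norms $\|\cdot\|_p$ and $|\cdot|_p$ satisfy H\"older's inequality. Taking the diagonal part is an average of unitary conjugations, so it does not increase them. If $f$ is convex, then $\Tr f(M)$ is convex on hermitian matrices.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BH} D.~Bernard, L.~Hruza, Structured random matrices and cyclic cumulants: A free probability approach, Random Matrices Theory Appl. 13 (2024) 2450014, arXiv:2309.14315.
\bibitem{BHent} D.~Bernard, L.~Hruza, Exact entanglement in the driven quantum symmetric simple exclusion process, SciPost Phys. 15 (2023) 175.
\bibitem{BHadd} D.~Bernard, L.~Hruza, Addition to ``Structured random matrices and cyclic cumulants: A free probability approach'', arXiv:2505.21376.
\bibitem{Speicher} R.~Speicher, Combinatorial theory of the free product with amalgamation and operator-valued free probability theory, Mem. Amer. Math. Soc. 132 (1998), no.~627.
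\bibitem{Shl} D.~Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, Int. Math. Res. Not. (1996) 1013--1025.
\bibitem{NSS} A.~Nica, D.~Shlyakhtenko, R.~Speicher, R-cyclic families of matrices in free probability, J. Funct. Anal. 188 (2002) 227--271.
\bibitem{PP} G.~Parisi, M.~Potters, Mean-field equations for spin models with orthogonal interaction matrices, J. Phys. A 28 (1995) 5267.
\bibitem{Maillard} A.~Maillard, L.~Foini, A.~Lage Castellanos, F.~Krzakala, M.~M\'ezard, L.~Zdeborov\'a, High-temperature expansions and message passing algorithms, J. Stat. Mech. (2019) 113301.
\bibitem{CDM} G.~C\'ebron, A.~Dahlqvist, C.~Male, Traffic distributions and independence II: Universal constructions for traffic spaces, Doc. Math. 29 (2024).
\bibitem{WZF} T.~Wang, X.~Zhong, Z.~Fan, Universality of approximate message passing algorithms and tensor networks, Ann. Appl. Probab. 34 (2024).
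\bibitem{GJKP} N.~Gorini, C.~Jones, D.~Kunisky, L.~Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.
\bibitem{ACDGM} B.~Au, G.~C\'ebron, A.~Dahlqvist, F.~Gabriel, C.~Male, Large permutation invariant random matrices are asymptotically free over the diagonal, arXiv:1805.07045.
\bibitem{Imbert} A.~Imbert, Convergence rate of the diagonal-valued Cauchy-transform for permutation invariant random matrices, arXiv:2603.02068.
\bibitem{CBG} F.~Concetti, D.~Belius, G.~Genovese, Variational formula for the logarithmic potential of free additive convolutions, arXiv:2506.19064.
\bibitem{MS} A.~Montanari, B.~Saeed, Variational formulas for the spectrum of block Wishart matrices, arXiv:2606.27774.
\bibitem{Sinclair} T.~Sinclair, Finite free convolution via reproducing kernels and squarefree algebras, arXiv:2606.10870.
\bibitem{VKE} B.~Velick\'y, S.~Kirkpatrick, H.~Ehrenreich, Single-site approximations in the electronic theory of simple binary alloys, Phys. Rev. 175 (1968) 747.
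\bibitem{HRS} J.~W.~Helton, R.~Rashidi Far, R.~Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, Int. Math. Res. Not. (2007) rnm086.
\bibitem{BDJ} W.~Bryc, A.~Dembo, T.~Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices, Ann. Probab. 34 (2006) 1--38.
\bibitem{EH} C.~J.~Earle, R.~S.~Hamilton, A fixed point theorem for holomorphic mappings, Proc. Sympos. Pure Math. 16 (1970) 61--65.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366--389.
\end{thebibliography}

\end{document}
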